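# Exact Exponents of Positive and Negative Transfer in High-Dimensional Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Multi-task learning fits a target task jointly with a source task, so that the extra data can lower the target's test error. When the tasks differ, the error can go up instead. For two linear regressions trained with hard parameter sharing, Theorem 4.1 of [1] attributes the outcome to a competition between reduced variance and model shift bias. It gives one sufficient condition for positive transfer and another for negative transfer, each valid with high probability.

That theorem leaves two issues open. First, its conditions are separated by a band that does not shrink when the sample sizes $n_1,n_2$ are proportional to the dimension $p$. Second, it does not say how often the predicted sign is wrong. Later work addresses the first issue by computing limiting test errors [2–5]. To our knowledge the second has remained open, even without covariate shift. We settle it for Gaussian covariates.

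**The probability of each type of transfer.** We construct a rate function $J$ and a number $t_w$, both explicit in the model parameters, such that
$$\mathbb P(\text{negative transfer})=\exp\Big(-\frac p2\inf_{t\ge t_w}J(t)+O(\sqrt p\log p)\Big)$$
whenever the infimum is bounded. The same formula with $t\le t_w$ holds for positive transfer (Theorem 4.1).

The task models are arbitrary. The covariances need not commute, the covariate shift may have isolated eigenvalues, and $n_1$ may be smaller than $p$. The result also gives the exact exponent for a union over any set of head ratios $w$. It therefore yields a criterion for the data-dependent ratio $\hat w$ of [1], with a vanishing band and an exponential bound on the failure probability (Theorem 4.2).

**Insight 1: bias vs. variance.** At the exponential scale, an unexpected sign is caused by the bias alone. The variance can be replaced by its typical value.

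**Insight 2: close vs. distant tasks.** Let $d$ be the model distance and $\sigma$ the noise level. Up to factors $e^{O(p)}$, a close source hurts with probability $(d/\sigma)^{n_1+n_2-p}$. A distant source helps with probability $(\sigma/d)^{\min\{n_1,(n_1+p)/2\}}$. Neither power depends on the covariate shift.

**Insight 3: Gaussian vs. other covariates.** The exponents are not universal. Our formula fails for $\pm1$ covariates, so Gaussianity cannot be replaced by a moment assumption.

## 2 Preliminaries

The source data are $Y_1=X_1\beta_s+\varepsilon_1$ and the target data are $Y_2=X_2\beta_t+\varepsilon_2$. The rows of $X_i\in\mathbb R^{n_i\times p}$ are $N(0,\Sigma_i)$ with $\Sigma_i\succ0$. The noise entries have mean zero and variance $\sigma^2>0$. All rows and noise entries are independent.

When the two prediction heads have ratio $w$, the estimators of [1] are
$$\hat\beta_t^{\rm MTL}(w)=(w^2X_1^\top X_1+X_2^\top X_2)^{-1}(wX_1^\top Y_1+X_2^\top Y_2),\qquad \hat\beta_t^{\rm STL}=\hat\beta_t^{\rm MTL}(0).$$
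The test error $te(\hat\beta)=\mathbb E_\varepsilon\|\Sigma_2^{1/2}(\hat\beta-\beta_t)\|^2$ is a function of $X_1,X_2$. Transfer at $w$ is *negative* if $te(\hat\beta_t^{\rm MTL}(w))>te(\hat\beta_t^{\rm STL})$, and *positive* under the reverse strict inequality.

**The proportional regime.** Fix a small $\tau>0$. Put $\rho_i=n_i/p$ and $\rho=\rho_1+\rho_2$, and assume
$$\tau\le\rho_1\le\tau^{-1},\qquad 1+\tau\le\rho_2\le\tau^{-1}.$$
Let $M=w\Sigma_1^{1/2}\Sigma_2^{-1/2}$ and write $M^\top M=O\Lambda_1O^\top$. Here $\Lambda_1=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, and the orthogonal matrix $O$ does not depend on $w$. Set $\Lambda_2=\mathrm{Id}$.

We call $w$ *admissible* if all $\lambda_j$ lie in $[\tau,\tau^{-1}]$, as in [1, (C.7)], and $\beta_s\ne w\beta_t$. When $\beta_s=w\beta_t$ there is no bias, and transfer is almost surely positive. Define $d>0$ and a unit vector $\theta$ by
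$$d\,\theta=O^\top\Sigma_2^{1/2}(\beta_s/w-\beta_t).$$

**Bias and variance.** In the coordinates $O^\top\Sigma_2^{1/2}\beta$, the matrices $w^2X_1^\top X_1/p$ and $X_2^\top X_2/p$ become $S_i=\Lambda_i^{1/2}Z_i^\top Z_i\Lambda_i^{1/2}/p$. The $Z_i$ are standard Gaussian matrices that do not depend on $w$. Averaging over the noise gives
$$te(\hat\beta_t^{\rm MTL}(w))-te(\hat\beta_t^{\rm STL})=d^2\|\hat b\|^2-\sigma^2V,\tag{2.1}$$
where
$$\hat b=(S_1+S_2)^{-1}S_1\theta,\qquad V=\tfrac1p\operatorname{Tr}\big[S_2^{-1}-(S_1+S_2)^{-1}\big].$$

Let $(\alpha_1,\alpha_2)$ be the unique positive solution of
$$\alpha_i+\frac{\alpha_i}p\operatorname{Tr}(\Lambda_iD^{-1})=\rho_i\quad(i=1,2),\qquad D=\alpha_1\Lambda_1+\alpha_2\Lambda_2.\tag{2.2}$$
This is the fixed point system of [1, 2] with the unknowns multiplied by $\rho$. Write $D_j=\alpha_1\lambda_j+\alpha_2$ and
$$\bar V=\frac1{\rho_2-1}-\frac1p\operatorname{Tr}D^{-1},\qquad \Delta_{\rm var}=\sigma^2\bar V,\qquad t_w=\frac{\Delta_{\rm var}}{d^2}.$$

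**Notation.** The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\tau$ and on the levels $L,R\ge1$ when these appear. We always assume $p\ge C$. Put
$$\epsilon_p=\frac{\log p}{\sqrt p},\qquad \mathcal R(\mathcal A)=-\frac2p\log\mathbb P(\mathcal A).$$
We write $a\simeq_L a'$ if $|\min(a,L)-\min(a',L)|\le C\epsilon_p$.

Equation (2.2) gives, in turn, $\alpha_2\ge\rho_2-1$, $\alpha_1\ge c$ and $\alpha_2\ge\rho_2-1+c$. It also gives $\bar V=\rho_2/(\rho_2-1)-\rho_2/\alpha_2$. Hence $\alpha_i\asymp D_j\asymp\bar V\asymp1$.

## 3 Examples and Their Implications for Transfer

For a fixed $w$, Section 4 gives $\mathcal R(\text{negative transfer})\simeq_L\inf_{t\ge t_w}J(t)$ and $\mathcal R(\text{positive transfer})\simeq_L\inf_{t\le t_w}J(t)$. The typical sign changes when $t_w$ crosses a number $t^*$. We first describe these objects in special cases.

### 3.1 Model Distance

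**Proposition 3.1.** *If $M^\top M=\mathrm{Id}$, then $t^*=\frac{\rho_1^2}{\rho^2}+\frac{\rho_1\rho_2}{\rho^2(\rho-1)}$, and one can take*
$$J(t)=\kappa_0+\inf_{\substack{\beta^2<t\\0<x<1}}\Big\{\rho_1\log\frac{t+1-2\beta}{1-x}+\rho_2\log\frac tx+(\rho-1)\log\frac{t-2\beta x+x^2}{x(1-x)}-\rho\log(t-\beta^2)\Big\},$$
*where $\kappa_0=\rho_1\log\rho_1+\rho_2\log\rho_2+(\rho-1)\log(\rho-1)-2\rho\log\rho$.*

For example, let $\Sigma_1=\Sigma_2$, $w=1$ and $n_1=n_2=2p$. The conditions of [1] certify positive transfer only for $d^2$ below about $0.003\,\sigma^2$, and they never certify negative transfer. The transition is at $d^2=2\sigma^2$, as also follows from [2]. Proposition 3.1 gives the exponent of the unexpected sign on both sides of it.

### 3.2 Sample Sizes

**Proposition 3.2.** *Let $w$ be admissible. For $p\ge p_0(\tau,d/\sigma)$,*
$$\mathbb P(\text{negative transfer})=(d/\sigma)^{n_1+n_2-p}\,e^{O(p)}\quad\text{if }d\le\sigma,$$
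$$\mathbb P(\text{positive transfer})=(\sigma/d)^{\min\{n_1,(n_1+p)/2\}}\,e^{O(p)}\quad\text{if }d\ge\sigma.$$
*The implied constants depend only on $\tau$.*

In the first power, source and target samples count equally. In the second, only source samples count, and those beyond the first $p$ count half.

### 3.3 Covariate Distribution

**Example 3.3.** Let the covariates be independent uniform signs, with $w=1$ and $\beta_s-\beta_t$ proportional to $e_1+e_2$. With probability $2^{-n_1}$ we have $X_1(\beta_s-\beta_t)=0$. On this event the bias vanishes, so transfer is positive whenever $X_2$ has full rank.

Thus $\mathcal R(\text{positive transfer})$ stays bounded as $d/\sigma$ grows. For Gaussian covariates it is unbounded, by Proposition 3.2.

## 4 Main Results: The Rate Function of Transfer

**Groups and spikes.** Partition $\{1,\dots,p\}$ into *groups* and a set $E$ of *spikes*. Each group must have at least three members, whose eigenvalues $\lambda_j$ differ by at most $p^{-1/2}$. The number of groups plus the number of spikes must be at most $4\sqrt p/\tau$.

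Such a partition always exists. Cut $[\tau,\tau^{-1}]$ into intervals of length $p^{-1/2}$, and declare an index a spike if its interval holds fewer than three eigenvalues. Any valid partition may be used. One can take $E=\emptyset$ if every eigenvalue has multiplicity at least three, or if consecutive eigenvalues differ by at most $p^{-1/2}/10$.

**The rate function.** For $\xi,r_1,r_2>0$ and $\eta,\gamma_1,\gamma_2\in\mathbb R$, let $h_j=(r_1\lambda_j)^{-1}+r_2^{-1}$. Define a quadratic function on $\mathbb R^2$ and the matrix of its quadratic part by
$$q_j(b,y)=\xi\lambda_j(\theta_j-b)^2+\eta b^2+h_jy^2-2\gamma_1(\theta_j-b)y-2\gamma_2by,\qquad P_j=\begin{pmatrix}\xi\lambda_j+\eta&\gamma_1-\gamma_2\\ \gamma_1-\gamma_2&h_j\end{pmatrix}.$$
If $P_j\succ0$, then $\min q_j=\theta_j^2(\xi\lambda_j-\ell_j^\top P_j^{-1}\ell_j)$ with $\ell_j=(\xi\lambda_j,\gamma_1)^\top$. Put
$$\kappa=\frac1p\sum_j\log\frac{D_j^2}{\lambda_j}+\sum_{i=1}^2\rho_i\Big(1+\log\frac{\rho_i}{\alpha_i^2}\Big).$$
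For $t>0$, define
$$\begin{aligned}J(t)=\inf_{\substack{\xi,r_1,r_2>0\\ x_j\in\mathbb R^2,\ j\in E}}\ \sup_{\eta,\gamma_1,\gamma_2}\Big\{&\rho_1\log\frac{\rho_1}{e\xi}+\rho_2\log t-\eta t+\sum_{i=1}^2\big[2\gamma_ir_i-(\rho_i-1)\log r_i\big]\\&+\sum_{j\notin E}\Big[\min q_j+\frac{2+\log\det P_j}p\Big]+\sum_{j\in E}q_j(x_j)\Big\}-\kappa.\end{aligned}\tag{4.1}$$
The supremum is restricted to $P_j\succ0$ for all $j\notin E$. Without spikes, this is an optimization over six scalars. Finally, set
$$I_w^{\rm neg}(t)=\inf_{t'\ge t}J(t'),\qquad I_w^{\rm pos}(t)=\inf_{0<t'\le t}J(t').$$

**Theorem 4.1 (Exact exponents).** *For every $L\ge1$ and every nonempty set $W$ of admissible ratios,*
$$\mathcal R\big(\exists w\in W:\ te(\hat\beta_t^{\rm MTL}(w))>te(\hat\beta_t^{\rm STL})\big)\simeq_L\inf_{w\in W}I_w^{\rm neg}(t_w),$$
$$\mathcal R\big(\exists w\in W:\ te(\hat\beta_t^{\rm MTL}(w))<te(\hat\beta_t^{\rm STL})\big)\simeq_L\inf_{w\in W}I_w^{\rm pos}(t_w).$$
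*The constants depend only on $\tau$ and $L$.*

A singleton $W$ gives the exponents for a fixed ratio. The second line also gives the exact exponent of positive transfer when $w\in W$ is tuned to minimize the target error.

To locate the zero of $J$, let $(s_1^*,s_2^*)$ solve the following linear system, in which $r_i^*=\alpha_i^2s_i^*/\rho_i$:
$$s_1^*=\sum_j\lambda_j\frac{\alpha_2^2\theta_j^2+(r_1^*\lambda_j+r_2^*)/p}{D_j^2},\qquad s_2^*=\sum_j\frac{\alpha_1^2\lambda_j^2\theta_j^2+(r_1^*\lambda_j+r_2^*)/p}{D_j^2}.\tag{4.2}$$
Set $t^*=s_2^*$ and $\Delta_{\rm bias}=d^2t^*$.

**Theorem 4.2 (The transition).** *System (4.2) has a unique solution, $t^*\asymp1$, and*
$$J(t^*)\le C\epsilon_p,\qquad J(t)\ge c\min\{(t-t^*)^2,1\}-C\epsilon_p\quad(t>0).\tag{4.3}$$
*Let $C\epsilon_p^{1/2}\le\delta\le1$. With probability at least $1-e^{-c\delta^2p}$, simultaneously for all admissible $w$,*
$$te(\hat\beta_t^{\rm MTL}(w))\le te(\hat\beta_t^{\rm STL})\quad\text{if }\Delta_{\rm var}\ge(1+\delta)\Delta_{\rm bias},$$
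$$te(\hat\beta_t^{\rm MTL}(w))\ge te(\hat\beta_t^{\rm STL})\quad\text{if }\Delta_{\rm var}\le(1-\delta)\Delta_{\rm bias}.$$

Because the statement is simultaneous, it applies to the validation minimizer $\hat w$ of [1] whenever $\hat w$ is admissible. Theorem 4.1 gives the exact exponent with which the simultaneous statement fails. For the particular rule $\hat w$, we claim only the resulting upper bound on the failure probability.

### 4.1 The Law of the Bias Vector

The main step is to study $\hat b$ together with $\hat y=S_2\hat b=S_1(\theta-\hat b)$. Prescribing both vectors imposes a separate linear condition on each of $S_1$ and $S_2$, so the two tasks decouple.

For $x=(b,y)\in\mathbb R^{2p}$, put $u_1=\theta-b$, $u_2=b$ and
$$s_i=u_i^\top\Lambda_iu_i,\qquad r_i=u_i^\top y,\qquad v_i=y^\top\Lambda_i^{-1}y.$$
Collect these six statistics in a vector $m(x)$, and let
$$\Phi(m)=\sum_{i=1}^2\Big[\rho_i\log s_i-(\rho_i-1)\log r_i+\frac{v_i}{r_i}\Big]-\kappa.$$

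**Theorem 4.3.** *The pair $(\hat b,\hat y)$ has a density $g$. For every $R$, uniformly over $x$ with $m(x)\in[R^{-1},R]^6$,*
$$\log g(x)=p\log\frac p{2\pi e}-\frac p2\Phi(m(x))+O(\log p).$$

## 5 Related Work

**Typical behavior.** Yang et al. [2] obtain the variance under arbitrary covariate shift, which we use, and the bias in special cases. Song et al. [3] treat pooled interpolation, and Wu et al. [4] treat ridge regression on mixtures with commuting covariances. Kovačević et al. [5] allow general covariate and model shifts, for an estimator that has pooled least squares as a limit. In view of these works, we do not claim the location $t^*$ as a contribution. None of them identifies the exponential rate of an atypical sign.

**Rare events.** For a single task, Bartolucci et al. [6] compute large deviations of the loss by the replica method. Zhu and Lu [7] study deviations of ridge and ridgeless risk at speeds $n^2$ and $n\log n$.

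**Techniques.** Expressing an estimator's density through a conditional determinant is a form of the Kac–Rice formula; see Skovgaard [8]. Maillard, Ben Arous and Biroli [9] and Asgari, Montanari and Saeed [10] apply that formula to high-dimensional empirical risks. The latter work is closest to ours in method. It proves exponential upper bounds for general losses and one Gaussian population, without a general matching lower bound.

Our volume estimates follow the classical maximum entropy and method-of-types arguments. The Gaussian vector in Section B.2 is the kind of surrogate familiar from Gaussian comparison methods [11].

## A Supplement to Section 3

We first give a second description of $J$. A *profile* $Q$ consists of vectors $x_j\in\mathbb R^2$ for $j\le p$ and positive definite $2\times2$ matrices $K_j$ for $j\notin E$. We identify it with the Gaussian law under which the pairs $(b_j,y_j)$ are independent, with means $x_j$ and covariances $K_j/p$. Spikes have covariance zero.

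Put $m(Q)=\mathbb E_Q\,m(b,y)$ and
$$F(Q)=\Phi(m(Q))-\frac1p\sum_{j\notin E}\log\det K_j,$$
with $F(Q)=\infty$ unless $r_1(Q),r_2(Q)>0$. Let $\nu=|E|/p=O(p^{-1/2})$ and $g_k=\min\{\rho_k,(\rho_k+1)/2\}$.

**Lemma A.1.**

1. *Suppose $\{i,l\}=\{1,2\}$ and $s_i(Q)\le s_l(Q)$. Then $s_l\asymp1+s_i$ and*
$$F(Q)\ge(\rho-1+\nu)\log_+s_i+(g_l-2\nu)\log_+(1/s_i)-C.$$
2. *Suppose $F(Q)\le L$. Then every entry of $m(Q)$ is $\asymp1$. For $|\delta|\le c$, there is a profile $Q'$ with $s_2(Q')=(1+\delta)s_2(Q)$ and $F(Q')\le F(Q)+C|\delta|$.*
3. *$J(t)=\inf\{F(Q):s_2(Q)=t\}$.*

The lemma is proved in Section C.

### A.1 Proof of Proposition 3.1

Here $\alpha_i=\rho_i(\rho-1)/\rho$ and $D_j=\rho-1$, and solving (4.2) gives $t^*$. For $J$, use a single group and no spikes.

Given a profile, put $z=(\beta,\mu)^\top=\sum_j\theta_jx_j$ and
$$K=\sum_j(x_jx_j^\top+K_j/p)-zz^\top.$$
By Cauchy–Schwarz, $K\succeq\sum_jK_j/p$. The profile with means $\theta_jz$ and all $K_j=K$ has the same statistics. By concavity of $\log\det$, its value of $F$ is no larger. So it suffices to consider such profiles.

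Write $r_2=\mu x$, $r_1=\mu(1-x)$, $k=K_{11}=t-\beta^2$ and $k'=\det K/k$. Then $K_{12}=\mu(x-\beta)$, $s_1=t+1-2\beta$, and
$$\frac{v_1}{r_1}+\frac{v_2}{r_2}=\mu H+\frac{k'}{\mu x(1-x)},\qquad H=\frac{k+(x-\beta)^2}{k\,x(1-x)}.$$
Minimizing $F$ over $k'>0$ gives $k'=\mu x(1-x)$. Minimizing next over $\mu>0$ gives $\mu=(\rho-1)/H$. The resulting value is
$$\rho_1\log\frac{s_1}{1-x}+\rho_2\log\frac tx+(\rho-1)\log H-\log k+\rho-(\rho-1)\log(\rho-1)-\kappa.$$
The last three terms sum to $\kappa_0$, and Lemma A.1(3) finishes the proof. ∎

### A.2 Proof of Proposition 3.2

We claim that
$$J(t)=(\rho-1+\nu)\log_+t+(g_1-2\nu)\log_+(1/t)+O(1).\tag{A.1}$$
Parts 1 and 3 of Lemma A.1 give the lower bound. For the upper bound, use the following profiles, each of which has $s_2=t$.

| Range | Mean of $(b,y)$ | $(1-\nu)K_j$ | Orders of $s_1,r_1,r_2,v_i$ | $F$, up to $O(1)$ |
|---|---|---|---|---|
| $t\ge1$ | $(\theta/2,\ \theta)$ | $\operatorname{diag}(t-\frac14,1)$ | $t,\ 1,\ 1,\ 1$ | $(\rho-1+\nu)\log t$ |
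| $t\le1$ | $(\sqrt{t/2}\,\theta,\ \sqrt t\,\theta)$ | $\operatorname{diag}(t/2,t)$ | $1,\ \sqrt t,\ t,\ t$ | $(\frac{\rho_1+1}2-2\nu)\log\frac1t$ |
| $t\le1$ | $(0,\ t\theta)$ | diagonal $t$, off-diagonal $t/2$ | $1,\ t,\ t,\ t$ | $(\rho_1-2\nu)\log\frac1t$ |

This proves (A.1). Since $t_w\asymp\sigma^2/d^2$, the proposition follows from Theorem 4.1 with $L$ large in terms of $\tau$ and $d/\sigma$. The errors $C\epsilon_p$ and $\nu|\log t_w|$ are at most one for $p\ge p_0$. ∎

## B Supplement to Section 4

### B.1 Proof of Theorem 4.1

**Part I: Removing the variance.** We use two known results.

First, a standard Gaussian $n\times p$ matrix $Z$ satisfies $\mathbb P(\|Z\|>\sqrt n+\sqrt p+u)\le e^{-u^2/2}$. For $n\ge p+4$ and $u\ge1$, it also satisfies [12, Proposition 10.4]
$$\mathbb P\Big(\sigma_{\min}(Z)\le\frac{n-p+1}{e\sqrt n\,u}\Big)\le u^{-(n-p+1)}.\tag{B.1}$$

Second, by [2, Section 3.1], with probability tending to one,
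$$\tfrac1p\operatorname{Tr}(S_1+S_2)^{-1}=\tfrac1p\operatorname{Tr}D^{-1}+O(p^{-3/4}),\qquad \tfrac1p\operatorname{Tr}S_2^{-1}=\tfrac1{\rho_2-1}+O(p^{-3/4}).\tag{B.2}$$
This holds along every sequence of parameters that meets our assumptions, so it holds uniformly over them.

**Lemma B.1.** *For every $L$ there is $R$ such that*
$$\mathcal G=\{\|S_1\|,\|S_2\|\le R,\ \ S_2\succeq R^{-1}\mathrm{Id},\ \ \theta^\top S_1\theta\ge R^{-1}\}$$
*has probability at least $1-e^{-Lp}$. On $\mathcal G$, every entry of $m(\hat b,\hat y)$ is $\asymp1$. Moreover,*
$$\mathbb P(|V-\bar V|>Cp^{-1/2})\le2e^{-Lp}.\tag{B.3}$$
*There is also a deterministic $\bar t$ such that, for all $u\ge0$,*
$$\mathbb P\big(|\|\hat b\|^2-\bar t|\ge u\big)\le3e^{-cp\min(u^2,1)}.\tag{B.4}$$

*Proof.* The probability of $\mathcal G$ follows from the singular value bounds above and the lower tail of $\chi^2_{n_1}$.

On $\mathcal G$ we have $\|S_1\theta\|\asymp1$, and therefore $\|\hat b\|\asymp\|\hat y\|\asymp1$. Since $\hat y=S_iu_i$, we also have $\|u_i\|\ge\|\hat y\|/R$ and $r_i=u_i^\top S_iu_i\ge\|\hat y\|^2/R$. So all six statistics are $\asymp1$.

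Any two samples in $\mathcal G$ satisfy $\|S_i-S_i'\|_F\le Cp^{-1/2}\|Z_i-Z_i'\|_F$. By the resolvent identity, $\|\hat b\|^2$ and $V$ are Lipschitz on $\mathcal G$, with constants $Cp^{-1/2}$ and $C/p$ respectively. Extend them to all $(Z_1,Z_2)$ with the same constants, and apply Gaussian concentration.

Taking $L=1$ gives (B.4). For general $L$ we get (B.3) with $\bar V$ replaced by the mean of the extension. By (B.2), that mean is $\bar V+O(p^{-1/2})$. ∎

**Part II: The tails of the bias.**

**Lemma B.2.** *For every interval $\mathcal I\subset(0,\infty)$,*
$$\mathbb P\big(\{\|\hat b\|^2\in\mathcal I\}\cap\mathcal G\big)\le\exp\Big(-\frac p2\inf_{\mathcal I}J+Cp\epsilon_p\Big).$$

*Proof.* On this event, $m(\hat b,\hat y)$ lies in $[c,C]^6\cap\{s_2\in\mathcal I\}$. Split that set into $O(p^6)$ boxes of side at most $1/p$. Fix a box $\mathcal B$ and the spike coordinates $(x_j)_{j\in E}$. Let $\mathcal A$ be the set of values of the remaining coordinates for which $m(x)\in\mathcal B$. It is bounded, and we may assume it has positive volume.

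Let $Q$ have the same pair means and pair covariances as the uniform distribution on $\mathcal A$. Each statistic is a sum of quadratic functions of single pairs. Hence $m(Q)$ is the average of $m$ over $\mathcal A$, which lies in $\mathcal B$ by convexity.

Entropy is subadditive, and Gaussians maximize it for a given covariance. Therefore
$$\log\operatorname{vol}\mathcal A\le\sum_{j\notin E}\Big(\log\frac{2\pi e}p+\frac12\log\det K_j\Big).$$
Since $\Phi$ varies by $O(1/p)$ on $\mathcal B$, Theorem 4.3 gives
$$\int_{\mathcal A}g\le p^{|E|+C}e^{-pF(Q)/2}.$$
By Lemma A.1(3), $F(Q)\ge\inf_{\mathcal I}J$. Now integrate over the spike coordinates, which range over a set of volume at most $C^{|E|}$, and sum over the boxes. ∎

**Lemma B.3.** *If $F(Q)\le L$, then*
$$\mathbb P\big(|\|\hat b\|^2-s_2(Q)|\le Cp^{-1/2}\big)\ge\exp\Big(-\frac p2F(Q)-Cp\epsilon_p\Big).$$

*Proof.* The statistics need not concentrate under $Q$, because a few $K_j$ may be of order $p$. We use the groups to build a set on which they are nearly constant.

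Let $G$ be a group of size $k\ge3$, and arrange its pairs as the rows of $\Xi\in\mathbb R^{k\times2}$. Choose a unit vector $a\in\mathbb R^k$ of which $(\theta_j)_{j\in G}$ is a multiple. Let $\Xi_\perp\in\mathbb R^{(k-1)\times2}$ hold the coordinates of $\Xi$ in an orthonormal basis of $a^\perp$. Put
$$\mu=\mathbb E_Q\,\Xi^\top a,\qquad \Gamma=\mathbb E_Q\,\Xi^\top\Xi-\mu\mu^\top\succeq\sum_{j\in G}K_j/p,$$
where the inequality is Cauchy–Schwarz. By Lemma A.1(2), $\|\mu\|+\|\Gamma\|\le C$. Define
$$\mathcal A_G=\Big\{\Xi:\ \|\Xi^\top a-\mu\|\le\tfrac1p,\ \ \|\Gamma^{-1/2}\Xi_\perp^\top\Xi_\perp\Gamma^{-1/2}-\mathrm{Id}\|\le\tfrac1p\Big\}.$$
Let $\mathcal A$ be the product of the sets $\mathcal A_G$ and the discs of radius $1/p$ around the spike means.

*Statistics.* Replace the eigenvalues in each group by one common value. This changes $m(Q)$, and $m(x)$ for $x\in\mathcal A$, by $O(p^{-1/2})$. The contribution of $G$ then becomes an affine function of $(\Xi^\top a,\Xi^\top\Xi)$ with bounded coefficients. On $\mathcal A_G$ it is within $O(1/p)$ of its mean under $Q$, and the same holds for each spike. There are $O(\sqrt p)$ groups and spikes, so
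$$m(x)=m(Q)+O(p^{-1/2})\qquad(x\in\mathcal A).\tag{B.5}$$

*Volume.* Let $\mathcal Z=\{Z\in\mathbb R^{(k-1)\times2}:\|Z^\top Z/k-\mathrm{Id}\|\le1/p\}$. For standard Gaussian $Z$, the matrix $H=Z^\top Z$ has the Wishart density
$$\frac{(\det H)^{(k-4)/2}e^{-\operatorname{Tr}H/2}}{4\pi(k-3)!}.$$
By Stirling's formula and $k\le p$, this is at least $p^{-C}$ on $\{\|H/k-\mathrm{Id}\|\le1/p\}$, a set of volume at least $cp^{-3}$. So $\mathcal Z$ has Gaussian measure at least $p^{-C}$. The Gaussian density on $\mathcal Z$ is at most $C(2\pi e)^{-k}$, and hence $\operatorname{vol}\mathcal Z\ge p^{-C}(2\pi e)^k$.

Substitute $\Xi_\perp=Z(\Gamma/k)^{1/2}$, which has Jacobian $\det(\Gamma/k)^{(k-1)/2}$. Using $\det(\Gamma/k)\le C$ and then concavity of $\log\det$,
$$\operatorname{vol}\mathcal A_G\ge p^{-C}(2\pi e)^k\det(\Gamma/k)^{k/2}\ge p^{-C}\prod_{j\in G}\frac{2\pi e}p(\det K_j)^{1/2}.$$
Multiplying over the groups and spikes gives
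$$\log\operatorname{vol}\mathcal A\ge p\log\frac{2\pi e}p+\frac12\sum_{j\notin E}\log\det K_j-Cp\epsilon_p.$$
Combining this with (B.5) and Theorem 4.3 proves the lemma. ∎

Parts 2 and 3 of Lemma A.1 show that, for $I=I_w^{\rm neg}$ or $I=I_w^{\rm pos}$,
$$I\big(t(1+O(p^{-1/2}))\big)\simeq_LI(t).\tag{B.6}$$
We also have, uniformly in $t>0$,
$$\mathcal R(\|\hat b\|^2>t)\simeq_LI_w^{\rm neg}(t),\qquad \mathcal R(\|\hat b\|^2<t)\simeq_LI_w^{\rm pos}(t).\tag{B.7}$$
Indeed, Lemmas B.1 and B.2 bound these probabilities from above. For the converse, suppose $I_w^{\rm neg}(t)<L$. Choose $Q$ with $s_2(Q)\ge t$ and $F(Q)\le I_w^{\rm neg}(t)+\epsilon_p$. Use Lemma A.1(2) to increase $s_2(Q)$ by more than the window in Lemma B.3 at level $L+1$. This costs $O(p^{-1/2})$ in $F$, and Lemma B.3 gives the required lower bound. The lower tail is symmetric.

**Part III: Uniformity in the head ratio.** The event of negative transfer at $w$ is open in the set of samples where $X_2$ has full rank. So the probability of a union over $W$ is the supremum over finite subsets of $W$, and we may assume that $W$ is finite. Events of probability $O(p^2e^{-Lp})$ can be ignored, since truncation at $L$ corresponds to probability $e^{-Lp/2}$.

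For a single $w$, combining (2.1), (B.3), (B.6) and (B.7) proves the theorem. This also gives the lower bound on the probability of the union.

For the upper bound, note that all the vectors $\theta_w$ lie on one unit circle. Also, any two admissible values of $w^2$ have ratio at most $\tau^{-2}$. We can thus split $W$ into $O(p^2)$ cells, within each of which $|w^2/w'^2-1|\le1/p$ and $\|\theta_w-\theta_{w'}\|\le1/p$.

In each cell, choose $w_0$ with the largest $d$. On the event $\mathcal G$ for $w_0$, the resolvent identity gives, throughout the cell,
$$\|\hat b_w\|^2=(1+O(1/p))\|\hat b_{w_0}\|^2,\qquad V_w=V_{w_0}+O(1/p).$$
Outside the exceptional event in (B.3) for $w_0$, negative transfer anywhere in the cell therefore forces $\|\hat b_{w_0}\|^2>(1-Cp^{-1/2})t_{w_0}$. Apply (B.6) and (B.7), and sum over the cells.

For positive transfer, choose $w_0$ with the smallest $d$ and reverse the inequalities. ∎

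### B.2 Proof of Theorem 4.2

System (4.2) has the form $s^*=s^0+Ns^*$, where $s_i^0\asymp1$ and
$$N_{il}=\frac{\alpha_l^2}{\rho_l\,p}\operatorname{Tr}(\Lambda_i\Lambda_lD^{-2})\ge0.$$
By (2.2), $\sum_i\alpha_iN_{il}=\alpha_l(1-\alpha_l/\rho_l)\le(1-c)\alpha_l$. So $N$ is a contraction in the $\alpha$-weighted $\ell^1$ norm. The solution is therefore unique, and $s_i^*\asymp1$.

Take independent $z_i\sim N(0,r_i^*\mathrm{Id}/p)$, and define $(b,y)$ by the two equations $y=\alpha_i\Lambda_iu_i+\Lambda_i^{1/2}z_i$. Solving them gives
$$b=D^{-1}(\alpha_1\Lambda_1\theta+\Lambda_1^{1/2}z_1-z_2).$$
Thus $\mathbb Es_i=s_i^*$ by (4.2). By (2.2), $\mathbb E\,u_i^\top\Lambda_i^{1/2}z_i=-r_i^*(\rho_i/\alpha_i-1)$. It follows that
$$\mathbb Er_i=r_i^*,\qquad \mathbb Ev_i=r_i^*(2\alpha_i-\rho_i+1).$$
The pairs $(b_j,y_j)$ are independent. Their covariances are $K_j/p$, with $\|K_j\|\le C$ and $\det K_j=r_1^*r_2^*\lambda_j/D_j^2$. Using $\alpha_1+\alpha_2=\rho-1$, we get
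$$\Phi(\mathbb Em)-\frac1p\sum_{j=1}^p\log\det K_j=\sum_i\rho_i\log\frac{\rho_i}{\alpha_i^2}+\rho+\frac1p\sum_j\log\frac{D_j^2}{\lambda_j}-\kappa=0.$$
Deleting the covariances of the spikes gives a profile with $F=O(\nu)$ and $s_2=t^*+O(\nu)$. Lemma A.1 then yields $J(t^*)\le C\epsilon_p$.

If $J(t)\le1$, apply Lemma B.3 to a nearly optimal profile and compare with (B.4). This gives
$$c\min\{(t-\bar t)^2,1\}\le J(t)+C\epsilon_p,$$
which is trivial when $J(t)>1$. Taking $t=t^*$ shows that $(t^*-\bar t)^2\le C\epsilon_p$, and (4.3) follows.

Finally, apply the first line of Theorem 4.1 to $W=\{w:t_w\ge(1+\delta)t^*\}$, and the second to $W=\{w:t_w\le(1-\delta)t^*\}$. Take $L=1$ in both. By (4.3), both exponents are at least $c\delta^2-C\epsilon_p$, which proves the last assertion. ∎

## C Proof of Lemma A.1

**Parts 1 and 2.** Since $u_1+u_2=\theta$ is a unit vector, $s_l\asymp1+s_i$. We may assume $r_1,r_2>0$. Put
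$$s=s_i,\qquad \bar s=\min(s,1),\qquad v=v_2\asymp v_1,\qquad \omega=\sqrt{v/\bar s},\qquad \omega_k=v/r_k.$$
Hadamard's and Jensen's inequalities give
$$\frac1p\sum_{j\notin E}\log\det K_j\le(1-\nu)\log(sv)+C.\tag{C.1}$$
By Cauchy–Schwarz, $r_1+r_2=\theta^\top\mathbb E_Qy\le\sqrt v$ and $r_i\le C\sqrt{sv}$. Hence $\omega_i\ge c\,\omega$ and $\omega_l\ge\omega\sqrt{\bar s}$. Also,
$$(\rho_k-1)\log\omega_k+v_k/r_k\ge(\rho_k-1)_+\log\omega_k+c\,\omega_k-C.$$
Substituting $r_k=v/\omega_k$ into $F$ gives
$$F\ge(\rho_i-1+\nu)\log s+\rho_l\log_+s-(\rho-1-\nu)\log v+\sum_k\big[(\rho_k-1)_+\log\omega_k+c\,\omega_k\big]-C.$$
Now use $v=\omega^2\bar s$ and the lower bounds on $\omega_i$ and $\omega_l$. We obtain
$$F\ge(\rho-1+\nu)\log_+s+(g_l-2\nu)\log_+\tfrac1s+c(\omega+\omega_1+\omega_2)-k_0\log\omega-C,$$
where $k_0=2(\rho-1-\nu)-\sum_k(\rho_k-1)_+$ lies in $[\tau,C]$.

The function $c\,\omega-k_0\log\omega$ is bounded below, which proves part 1. It also diverges at zero and at infinity. Hence $F\le L$ forces $s\asymp\omega\asymp1$ and $\omega_k\le C$. Together with $r_k\le\sqrt v$, this makes all six statistics $\asymp1$.

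Replacing $b$ by $\sqrt{1+\delta}\,b$ multiplies $s_2$ by $1+\delta$. It changes the other statistics and the entropy term by $O(|\delta|)$. This proves part 2.

**Part 3.** Fix the outer variables $\xi,r_1,r_2,(x_j)_{j\in E}$ of (4.1). On all profiles with these spike values, define
$$\mathcal H(Q)=\xi s_1(Q)+\sum_i\frac{v_i(Q)}{r_i}-\frac1p\sum_{j\notin E}\log\det K_j,$$
$$U(z)=\inf\{\mathcal H(Q):(s_2(Q),r_1(Q),r_2(Q))=z\}.$$
Parametrize profiles by the first and second moments of their pairs. The statistics are affine in these parameters. Moreover, $\det(K_j/p)$ is the determinant of the second moment matrix of $(1,b_j,y_j)$. So $\mathcal H$ is convex, and hence so is $U$.

For $j\notin E$ we have $\mathbb E_Qq_j=q_j(x_j)+\operatorname{Tr}(P_jK_j)/p$. If all these $P_j$ are positive definite, minimizing at $K_j=P_j^{-1}$ gives
$$\inf_Q\Big[\mathcal H(Q)+\eta s_2(Q)-2\sum_i\gamma_ir_i(Q)\Big]=\sum_{j\notin E}\Big[\min q_j+\frac{2+\log\det P_j}p\Big]+\sum_{j\in E}q_j(x_j).$$
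Otherwise the infimum is $-\infty$. It is finite at $\eta=1$, $\gamma_1=\gamma_2=0$, so $U$ has an affine minorant. By the Fenchel–Moreau theorem, the supremum in (4.1), minus $\kappa$, equals
$$\rho_1\log\frac{\rho_1}{e\xi}+\rho_2\log t-\sum_i(\rho_i-1)\log r_i+\bar U(t,r_1,r_2)-\kappa,\tag{C.2}$$
where $\bar U$ is the lower semicontinuous envelope of $U$. We also use
$$\rho_1\log s_1\le\xi s_1+\rho_1\log\frac{\rho_1}{e\xi},\qquad\text{with equality at }\xi=\rho_1/s_1.\tag{C.3}$$

Given $Q$ with $s_2(Q)=t$ and $F(Q)<\infty$, choose $\xi=\rho_1/s_1(Q)$, $r_i=r_i(Q)$ and the spike values of $Q$. Then (C.2) is at most $F(Q)$, so $J(t)\le F(Q)$.

Conversely, suppose (C.2) is finite. Choose profiles $Q_n$ with $(s_2,r_1,r_2)(Q_n)\to(t,r_1,r_2)$ and $\mathcal H(Q_n)\to\bar U(t,r_1,r_2)$. By (C.1),
$$\mathcal H\ge\xi s_1+v_2/r_2-(1-\nu)\log(s_1v_2)-C,$$
so the $v_i(Q_n)$ are bounded. By (C.3), $\limsup_nF(Q_n)$ is then at most (C.2). Part 2 lets us make $s_2(Q_n)=t$ at a vanishing cost. Taking the infimum over the outer variables proves part 3. ∎

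## D Proof of Theorem 4.3

In this section $X_i$ denotes the whitened design $Z_i\Lambda_i^{1/2}$, so that $S_i=X_i^\top X_i/p$.

**Step 1: One task.** We drop the task index. Fix $u\ne0$, and put
$$s=u^\top\Lambda u,\qquad h=Xu/\sqrt s,\qquad \Pi=\mathrm{Id}-uu^\top\Lambda/s.$$
The vector $h$ is standard Gaussian and independent of $X\Pi$. Rotate the rows of $X$ so that $h$ points along the first axis. This leaves $S$ unchanged. The last $n-1$ rows then have the form $X'\Pi$, where $X'$ has independent $N(0,\Lambda)$ rows and is independent of the first row.

Let $y=Su$ and $r=u^\top y$. Since $\Pi u=0$, the vector $y$ is a function of the first row, and that row equals $\sqrt{p/r}\,y^\top$. Hence
$$S=\frac{yy^\top}r+\frac1p\Pi^\top X'^\top X'\Pi,\qquad X'\text{ independent of }y.\tag{D.1}$$

If $\Lambda=\mathrm{Id}$ and $u=\sqrt s\,e_1$, then $y=(\sqrt s/p)(\|h\|^2,\|h\|\zeta)$ with an independent $\zeta\sim N(0,\mathrm{Id}_{p-1})$. Multiplying the $\chi_n^2$ density by the conditional Gaussian density gives the law of $y$ in this case. A linear change of variables gives the general density
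$$f(y\mid u)=\frac{p^{(n+p-1)/2}\,s^{-(n-1)/2}\,r^{(n-p-1)/2}}{2^{n/2}\,\Gamma(n/2)\,(2\pi)^{(p-1)/2}\sqrt{\det\Lambda}}\exp\Big(-\frac{p\,y^\top\Lambda^{-1}y}{2r}\Big),\qquad r>0.\tag{D.2}$$

**Step 2: An exact density.** Almost surely $S_1\theta\ne0$, so $\hat y\ne0$ and $(\hat b,\hat y)$ lies in $\Omega=\{r_1>0,\ r_2>0\}$. This pair is the unique zero of the affine map $\Psi(x)=(y-S_1u_1,\ y-S_2u_2)$, whose Jacobian is $\det(S_1+S_2)$.

Let $\varphi$ be continuous with compact support in $\Omega$. Let $\psi$ be a continuous probability density supported near zero. Changing variables and then conditioning gives
$$\int\psi(z)\,\mathbb E\varphi(\Psi^{-1}(z))\,dz=\int\varphi(x)\,\mathbb E\big[\psi(\Psi(x))\det(S_1+S_2)\big]dx=\iint\psi(z)\varphi(x)g_z(x)\,dx\,dz,$$
where
$$g_z(x)=\prod_{i=1}^2f_i(y-z_i\mid u_i)\cdot\mathbb E\big[\det(S_1+S_2)\mid S_iu_i=y-z_i,\ i=1,2\big].$$
By (D.1) and (D.2), $g_z(x)$ is jointly continuous for $x\in\operatorname{supp}\varphi$ and small $z$. The function $z\mapsto\mathbb E\varphi(\Psi^{-1}(z))$ is continuous by bounded convergence. Letting $\psi$ concentrate at zero shows that $g=g_0$ is the density of $(\hat b,\hat y)$.

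**Step 3: Removing the conditioning.** Assume $m(x)\in[R^{-1},R]^6$. We show that the conditional expectation in $g_0(x)$ is $\asymp\mathbb E\det(S_1+S_2)$.

Stack the rows $\sqrt{p/r_i}\,y^\top$ and the blocks $X_i'\Pi_i$, for $i=1,2$, into a matrix $\tilde X$. In the same positions, stack fresh $N(0,\Lambda_i)$ rows and the blocks $X_i'$ into a matrix $X$. Then $\tilde H=\tilde X^\top\tilde X/p$ has the conditional law of $S_1+S_2$, and $H=X^\top X/p$ has its unconditional law. Since $X-\tilde X$ has rank at most four, $H-\tilde H$ has rank at most eight. Both matrices have norm at most $C(1+\|X\|^2/p)$.

Let $\mathcal E=\{\|X\|^2\le R'p,\ \sigma_{\min}(X_2')^2\ge p/R'\}$. Every $a\in\mathbb R^p$ satisfies
$$a=\Pi_2a+\frac{y^\top a-y^\top\Pi_2a}{r_2}\,u_2,$$
and so $\|a\|\le C(|y^\top a|+\|\Pi_2a\|)$. On $\mathcal E$, the spectra of $H$ and $\tilde H$ therefore lie in a fixed compact subinterval of $(0,\infty)$. At most eight eigenvalues of $H^{-1/2}\tilde HH^{-1/2}$ differ from one. Thus $\det\tilde H\asymp\det H$ on $\mathcal E$, with constants depending on $R'$.

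The Gaussian norm bound gives $\mathbb E(1+\|X\|^2/p)^{2p}\le C^p$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $C^p\,\mathbb P(\mathcal E^c)^{1/2}$ to either expected determinant. On the other hand, $\mathbb E[\mathbf 1_{\mathcal E}\det H]\ge c^p$ for one large value of $R'$, and hence for all larger values. These constants $c,C$ do not depend on $R'$.

By (B.1) and the norm bound, we can choose the constant $R'$ so that $C^p\,\mathbb P(\mathcal E^c)^{1/2}\le c^p$. Both expected determinants are then $\asymp\mathbb E[\mathbf 1_{\mathcal E}\det H]$.

**Step 4: The expected determinant.** The entries of $X$ are independent and centered. In the Cauchy–Binet expansion of $\mathbb E\det(X^\top X)$, only the squared terms survive. There is one for each injection of the columns into the rows, so
$$\mathbb E\det H=p^{-p}\sum_{k=0}^{\min(p,n_1)}\mathsf e_k(\lambda)\frac{n_1!}{(n_1-k)!}\frac{n_2!}{(n_2-p+k)!},$$
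where $\mathsf e_k$ is the $k$-th elementary symmetric polynomial.

Let $B$ be a sum of independent Bernoulli variables with means $\alpha_1\lambda_j/D_j$. Let $N_1,N_2$ be Poisson variables with means $p\alpha_1,p\alpha_2$, independent of each other and of $B$. Since $\mathbb P(B=k)=\mathsf e_k(\lambda)\alpha_1^k\alpha_2^{p-k}/\det D$,
$$\mathbb E\det H=\det D\ \prod_{i=1}^2\frac{n_i!\,e^{p\alpha_i}}{(p\alpha_i)^{n_i}}\cdot\mathbb P\big(B+N_1=n_1,\ \ p-B+N_2=n_2\big).$$
By (2.2), both equations inside the probability hold in expectation. Chebyshev's inequality gives $\mathbb P(|B-\mathbb EB|\le\sqrt p)\ge3/4$. Each $N_i$ puts mass at least $c/\sqrt p$ on every integer within $\sqrt p$ of its mean. The probability in the display therefore lies in $[c/p,1]$.

Stirling's formula and $\alpha_1+\alpha_2=\rho-1$ now give
$$\log\mathbb E\det H=\log\det D+p\sum_i\rho_i\log\frac{\rho_i}{\alpha_i}-p+O(\log p).$$
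Applying Stirling's formula to (D.2) gives
$$\sum_i\log f_i(y\mid u_i)=p\log\frac p{2\pi}+\frac p2\sum_i\rho_i(1-\log\rho_i)-\frac12\log\det\Lambda_1-\frac p2\big(\Phi(m(x))+\kappa\big)+O(\log p).$$
By Steps 2 and 3, $\log g(x)$ is the sum of these two displays up to $O(1)$. By the definition of $\kappa$, that sum is $p\log\frac p{2\pi e}-\frac p2\Phi(m(x))+O(\log p)$. ∎
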